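# Nearly Tight Width for Convex Two-Layer ReLU Networks with Gaussian Gates and Biases on Every Dataset in General Position

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, the width at which a convex (gated) two-layer ReLU network with Gaussian orientation vectors can fit all labelings of a given dataset. The result holds for every set $X$ of $n>d$ unit vectors in general position in $\mathbb R^d$ that has a bias coordinate or, more generally, no nearly antipodal pair. No separation, isotropy or distributional assumption is needed. The threshold is

$$\kappa(X)=\max_{S\subseteq X,\ |S|>d}\ \frac{|S|}{d\cdot\operatorname{diam}(S)} .$$

Width $\Omega(\kappa/\sqrt{\log n})$ is necessary and width $O(\kappa\log^{5/2}n)$ is sufficient. The same threshold governs gradient descent on the squared loss for standard ReLU networks with a coupled initialization of large scale. If the inputs carry inverse polynomial Gaussian noise, then an extra factor $n^\varepsilon$ in the width, for any fixed $\varepsilon>0$, gives convergence in polynomially many steps. For data in general position with a bias coordinate, we also determine the rank of the finite NTK matrix up to logarithmic factors at every width from $2\log_2 n$ on. Finally, we show that general position cannot be dropped, and we give a substitute for separated data.

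## 1 INTRODUCTION

A central question in the theory of neural networks is how wide a randomly initialized network must be for gradient descent (GD) to fit its training data. Most analyses of two-layer ReLU networks work in a regime where the activations barely change. The *convex* or *gated* formulation (Fiat et al., 2019; Mishkin et al., 2022) freezes them altogether. The paper *NTK with Convex Two-Layer ReLU Networks* (Anonymous) uses this formulation to reduce width questions to questions about the initialization. It asks for bounds that hold without distributional assumptions, and it points to the gap between $\Omega(n)$ and $O(\lambda^{-2}n^2)$ for regression. Here $\lambda$ is the smallest eigenvalue of the neural tangent kernel (NTK) matrix.

Even a tight worst-case bound says little about a particular dataset. We therefore ask for the necessary and sufficient width as a function of the data. There is one simple obstruction. On a cluster that no neuron cuts, the network is linear, and each neuron that cuts the cluster adds at most $d$ degrees of freedom. A Gaussian neuron cuts it with probability roughly equal to its diameter. We prove that for data in general position with a bias coordinate, this is the only obstruction, up to logarithmic factors.

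**Related work** Worst-case width bounds for the squared loss improved from $O(\lambda^{-4}n^6)$ (Du et al., 2019) to $O(\lambda^{-4}n^4)$ (Song and Yang, 2019). Using a coupled initialization, (Munteanu et al., 2022) obtained $O(\lambda^{-2}n^2)$ and proved an $\Omega(n)$ lower bound in dimension two. For the kernel matrix at initialization, matrix concentration shows that width $O(\|X\|^2\lambda^{-1}\log n)$ preserves $\lambda$ up to a constant factor (Oymak and Soltanolkotabi, 2020). Bounds in terms of the minimum separation appear in (Karhadkar et al., 2024), and for training only the output layer in (Becchetti et al., 2026). All of these deteriorate as soon as a single pair of inputs is close.

Width about $n/d$ suffices for random or well-dispersed inputs (Daniely, 2020; Bubeck et al., 2020; Montanari and Zhong, 2022). For all data in general position it is attained by hand-placed neurons (Baum, 1988; Bubeck et al., 2020). Instance-specific sufficient conditions for separating two given classes were obtained by (Dirksen et al., 2022; 2024). To our knowledge, no earlier work gives upper and lower bounds that nearly match on each dataset for the Gaussian initialization.

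We use several known ideas. Two nearby neurons isolate a few points in (Baum, 1988; Bubeck et al., 2020), and (Li and Liang, 2018) perturb a Gaussian neuron to switch a single point. Our sum of inverse distances is the energy in the projection argument of (Kaufman, 1968). The log-determinant potential is standard for linear bandits (Abbasi-Yadkori et al., 2011). Freezing activations by a scaled coupled initialization follows (Daniely, 2020; Munteanu et al., 2022). Smoothed inputs were used for NTK eigenvalues by (Panigrahi et al., 2020).

## 2 PRELIMINARIES ON NEURAL NETWORKS

**Data** We are given distinct unit vectors $x_1,\dots,x_n\in\mathbb R^d$ with $n>d\ge2$. We write $X$ both for this set and for the matrix with these rows. The data is in *general position* if any $d$ of the points are linearly independent. It has a *bias coordinate* if each $x_i$ is the normalization of $(u_i,1)$ with $\|u_i\|\le1$. In that case all inner products are nonnegative. The letters $c,C$ denote positive absolute constants.

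**Convex two-layer ReLU networks** Given orientation vectors (gates) $v_1,\dots,v_m$ and weights $w_1,\dots,w_m$, the output is

$$f(V,W,x)=\frac1m\sum_{j=1}^m\langle x,w_j\rangle\,\mathbf 1[\langle x,v_j\rangle>0].$$

The gates are independent standard Gaussians and stay fixed. The weights start at zero and are trained on $L(W)=\frac12\sum_i(f(V,W,x_i)-y_i)^2$.

**Standard networks** The corresponding standard network has $2m$ ReLU neurons and normalization $1/(2m)$. In the *coupled initialization of scale* $\alpha$, each vector $\alpha v_j$ occurs twice, once with output weight $+1$ and once with $-1$. Only the first layer is trained.

**The finite kernel matrix** Let $J(v)\in\mathbb R^{n\times d}$ have rows $\mathbf 1[\langle x_i,v\rangle>0]\,x_i^\top$. The finite NTK matrix is

$$H_V=\frac1m\sum_{j=1}^mJ(v_j)J(v_j)^\top ,$$

and $\lambda_V$ is its smallest eigenvalue. The outputs of the convex network on $X$ form the range of $H_V$. So all labels can be fit exactly when $\lambda_V>0$. The *threshold width* $m^*(X)$ is the least $m$ with $\Pr[\lambda_V>0]\ge1/2$.

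**Data parameters** With $\operatorname{diam}$ denoting the Euclidean diameter, we set

$$\kappa=\max_{S\subseteq X,\,|S|>d}\frac{|S|}{d\operatorname{diam}(S)},\qquad \kappa^+=\max\Big\{\kappa,\ \max_{i,j}\frac1{\|x_i+x_j\|}\Big\}.$$

We say that $X$ has *no nearly antipodal pair* if $\kappa^+=\kappa$. This holds whenever all inner products are nonnegative, because then $\kappa>1/\sqrt2$ and $\|x_i+x_j\|\ge\sqrt2$. Restricting $S$ to balls around data points, with twice the radius in place of the diameter, computes $\kappa$ within a factor of two.

Our eigenvalue bounds also use a quantitative form of general position. Let $s\le1$ be the smallest distance between a point $x\in X$ and the span of a set $T\subseteq X\setminus\{x\}$ of one of two types:

- $|T|\le d/2$, or
- $T$ consists of all other points within distance $1/(4\kappa^+)$ of $x$.

A set of diameter at most $1/\kappa$ has at most $d$ points. Hence $|T|<d$ in both cases, and general position implies $s>0$.

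### 2.1 CONTRIBUTIONS AND ROADMAP

Our three main contributions are the following.

1) For data in general position with no nearly antipodal pair, we prove that $m^*(X)$ equals $\kappa$ up to logarithmic factors (Section 3).

2) For data in general position with a bias coordinate, we extend this to the rank of $H_V$ below the threshold (Section 4).

3) We transfer the threshold to GD on convex networks and on standard networks with a coupled initialization of large scale. For smoothed inputs we prove polynomial convergence at width $\tilde O(n^\varepsilon\kappa^+)$ (Section 5).

Section 6 treats separated data in arbitrary position, and Section 7 discusses two examples. The appendix contains all proofs.

## 3 THE THRESHOLD WIDTH

The lower bound needs no assumption on the data.

**Theorem 3.1.** *For every dataset and every $m$, it holds that $\Pr[\lambda_V>0]\le6m\sqrt{\ln(2n)}/\kappa$.*

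Our main result is the converse.

**Theorem 3.2.** *Let $X$ be in general position. Let $2\le\beta\le n$, $0<\delta\le1/2$ and $R=\lceil\log_\beta(n/\delta)\rceil$. If $m\ge C\beta R\,\kappa^+\ln^{3/2}n$, then with probability at least $1-\delta$,*

$$\lambda_V\ge\frac1m\Big(\frac sn\Big)^{CR}>0 .$$

The required width does not depend on $s$. Taking $\beta=2$ and $\delta=1/2$ gives the characterization.

**Corollary 3.3.** *If $X$ is in general position and has no nearly antipodal pair, then*

$$\frac{\kappa}{12\sqrt{\ln(2n)}}\le m^*(X)\le C\kappa\ln^{5/2}n .$$

For example, an isolated group of $d$ near-duplicates is harmless however close they are, while a group of $d+1$ forces a width of nearly the inverse of its diameter.

A $2\times2$ principal submatrix of the infinite-width kernel shows $\lambda\le\|x_i-x_j\|$ for $i\ne j$, so $\kappa\le n/(d\lambda)$. Section 7 shows that $\kappa$ can be far smaller. On the other hand, the earlier and larger widths guarantee $\lambda_V=\Omega(\lambda)$, which Theorem 3.2 does not.

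The proof has two steps. The first considers two strongly correlated Gaussian gates, which disagree only on a thin wedge. A linear function can single out one point of the wedge if the wedge holds few points. Tight clusters need extra care, since one of them can use up all $d$ dimensions.

**Lemma 3.4.** *Let $X$ be in general position. There are a diagonal matrix $\Theta$ with diagonal entries in $(0,1]$ and a coupling $(v,v')$ of two standard Gaussians with the following property. For each $i\in[n]$, with probability at least $c/(\kappa^+\ln^{3/2}n)$ there is a vector $b$ with*

$$\|b\|\le 2n^{5/2}/s^2\qquad\text{and}\qquad\big\|\Theta\big(J(v)-J(v')\big)b-e_i\big\|\le\frac1{2n^2}.$$

The actual gates are independent, and in high dimension no two of them are close. The second step shows that the mere existence of a good coupling suffices.

**Lemma 3.5.** *Let $J$ be a random matrix with $n$ rows and $\|J\|\le\sqrt n$. Suppose that some coupling $(J,J')$ of two copies has the following property: for each $i\in[n]$, with probability at least $q$ there is $b$ with $\|b\|\le\Gamma$ and $\|(J-J')b-e_i\|\le1/(2n^2)$.*

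*Let $\beta\ge2$, $R\in\mathbb N$, $t=\lceil4\beta/q\rceil$ and $\omega=32tn^4\Gamma^2$. Then with probability at least $1-n\beta^{-R}$, independent copies $J_1,\dots,J_{tR}$ satisfy*

$$\sum_jJ_jJ_j^\top\succeq(1+\omega)^{-2R}I.$$

## 4 THE RANK OF THE NTK BELOW THE THRESHOLD

The rank of $H_V$ is the number of degrees of freedom of the convex network on the data. Set $\kappa(X')=0$ when $|X'|\le d$, and define

$$F(t)=\max\{|X'| : X'\subseteq X,\ \kappa(X')\le t\}.$$

**Theorem 4.1.** *Let $X$ be in general position with nonnegative inner products, and let $m\ge2\log_2n$. Then*

$$\mathbb E\operatorname{rank}H_V\le40\sqrt{\ln(2n)}\,F(m),$$

*and with probability at least $1-1/n$ it holds that $\operatorname{rank}H_V\ge cF(m)/\ln^{5/2}n$.*

## 5 GRADIENT DESCENT RESULTS

The following standard lemma shows that $m^*(X)$ is also the threshold for training.

**Lemma 5.1.** *Run GD with step size $m/n$ on the convex network.*

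*(1) If $\lambda_V>0$, then $L(W_t)\le(1-\lambda_V/n)^{2t}L(0)$ for all labels.*

*(2) If $\lambda_V=0$, then there are labels in $\{-1,1\}^n$ that no choice of $W$ classifies correctly.*

*(3) Let $H_V\ne0$, let $\lambda'$ be its smallest positive eigenvalue, and let*

$$\alpha>\frac{\sqrt n\,\|y\|}{\lambda'\min_{i,j}|\langle x_i,v_j\rangle|}.$$

*Then GD with step size $2m/n$ on the standard network, started from the coupled initialization of scale $\alpha$, produces the same outputs on $X$ as the convex network in every step.*

General position alone gives no useful rate, since $s$ can be arbitrarily small. A small perturbation of arbitrary inputs removes this problem.

**Theorem 5.2.** *Let $\bar x_1,\dots,\bar x_n$ be arbitrary unit vectors and $0<\sigma\le1$. Let $x_i$ be the normalization of $\bar x_i+\sigma g_i$, where the $g_i$ are independent standard Gaussians. Let $1/\log_2n\le\varepsilon\le1$ and*

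$$m=\lceil Cn^\varepsilon\kappa^+(X)\ln^{5/2}n\rceil .$$

*With probability at least $1-3/n$, the following holds for all $y\neq0$ and $\xi\in(0,1)$. GD reduces the loss to $\xi L(0)$ within $\lceil(n/\sigma)^{C/\varepsilon}\ln(1/\xi)\rceil$ steps. This is true for the convex network, and for the standard network at every scale $\alpha\ge(n/\sigma)^{C/\varepsilon}\|y\|$.*

If $X$ has no nearly antipodal pair, then by Theorem 3.1 this width is optimal up to a factor $O(n^\varepsilon\log^3n)$. The choice $\varepsilon=1/\log_2n$ leaves only logarithmic factors and gives quasi-polynomial time.

## 6 SEPARATED DATA IN ARBITRARY POSITION

Without general position, subspaces that contain many points form a second obstruction. Define

$$\rho=\max_{\emptyset\ne S\subseteq X}\Big\lceil\frac{|S|}{\operatorname{rank}S}\Big\rceil,\qquad \Delta=\min_{i\ne j}\min\{\|x_i-x_j\|,\|x_i+x_j\|\}.$$

**Theorem 6.1.** *If $\Delta>0$, then $\rho\le m^*(X)\le C\rho\,\Delta^{-1}\ln^{3/2}n$.*

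This determines the threshold up to logarithmic factors whenever $1/\Delta$ is polylogarithmic. The proof exploits the decoupling of gates and weights. We apply a Forster transform to the linear part of each neuron and leave its gate untouched.

## 7 TWO DATA EXAMPLES

**Samples from a curve or manifold** The parameter $\kappa$ is of the smallest possible order as soon as the data is spread over at least one dimension.

**Proposition 7.1.** *Let the $x_i$ be independent samples from a distribution that gives mass at most $Ar$ to every ball of radius $r$. With probability at least $1-\delta$,*

$$\kappa\le2eA\,\frac nd\Big(\frac{n^2}\delta\Big)^{1/d}.$$

Suppose that $A=O(1)$, $d\ge\ln n$, the data has a bias coordinate, and hyperplanes through the origin have mass zero. Then $m^*=\tilde\Theta(n/d)$ with high probability. For uniform samples from a curve of bounded length, the closest pair is typically at distance $O(n^{-2})$. So $\lambda=O(n^{-2})$, while the bias gives $\|X\|^2=\Omega(n)$. The matrix concentration bound then asks for width $\Omega(n^3)$.

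**Pairs with a common difference** The next example shows that $\kappa$ does not control the threshold in arbitrary position.

**Proposition 7.2.** *Let $d\ge3$, $n=2(d-1)$ and $\vartheta=n^{-2}$. Let $X$ consist of $e_a$ and $e_a\cos\vartheta+e_d\sin\vartheta$ for $a<d$. Then $\kappa^+=\kappa\le2$, but $m^*(X)\ge n/2$.*

An arbitrarily small perturbation puts this dataset in general position. So the eigenvalue bound in Theorem 3.2 must depend on a quantity such as $s$.

## 8 CONCLUSION

For data in general position with no nearly antipodal pair, one easily computed parameter gives the width that a Gaussian convex network needs to fit all labels, up to logarithmic factors. The same holds for GD on standard networks with a coupled initialization of large scale. Our lower bounds do not apply to training that changes the activations.

Three questions remain open. The first is the threshold for data that is neither in general position nor separated. The second is the exact power of the logarithm. The third is whether polynomial convergence on smoothed data holds without the factor $n^\varepsilon$.

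## A THE THRESHOLD WIDTH

### A.1 THE LOWER BOUND

Write $J_V=[J(v_1),\dots,J(v_m)]$, which has the same rank as $H_V$. A gate *cuts* $S\subseteq X$ if its activation is not constant on $S$.

**Lemma A.1.** *A Gaussian gate cuts $S$ with probability at most $3\operatorname{diam}(S)\sqrt{\ln(2n)}$. If $N$ gates cut $S$, then the rows of $J_V$ indexed by $S$ have rank at most $d(1+N)$.*

*Proof.* The first claim is trivial unless $\operatorname{diam}(S)\le1$. Fix $x\in S$. Every other point of $S$ makes an angle $\theta_i$ with $x$ that satisfies $\cos\theta_i\ge1/2$ and $\sin\theta_i\le\operatorname{diam}(S)$. It is therefore a positive multiple of $x+u_i\tan\theta_i$ for a unit vector $u_i\perp x$. A cut requires

$$|\langle v,x\rangle|\le2\operatorname{diam}(S)\max_i|\langle v,u_i\rangle| .$$

The two sides are independent. The left side has density at most $\sqrt{2/\pi}$, and the maximum has mean at most $\sqrt{2\ln(2n)}$. This proves the first claim.

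For a gate that does not cut $S$, the rows of $J(v)$ indexed by $S$ are either all zero or equal to the corresponding rows of $X$. Together these gates contribute rank at most $d$, and every other gate adds at most $d$. $\square$

*Proof of Theorem 3.1.* Let $S$ attain $\kappa$. If $\lambda_V>0$, then $d(1+N)\ge|S|>d$. Hence $N\ge1$ and $N\ge|S|/(2d)$. Markov's inequality and Lemma A.1 give the claim. $\square$

### A.2 THIN WEDGES

Let $\operatorname{dist}(x,z)=\min\{\|x-z\|,\|x+z\|\}$, which satisfies the triangle inequality. Let $B(x,r)$ be the set of data points $z$ with $\operatorname{dist}(x,z)\le r$.

Take independent standard Gaussians $v,g$ and $0<p\le1/2$, and set $v'=v\cos(\pi p)+g\sin(\pi p)$. Let $D$ be the set of data points on which the activations of $v$ and $v'$ differ. Put $Z(u)=(\langle v,u\rangle,\langle g,u\rangle)\in\mathbb R^2$.

Almost surely, $x\in D$ holds exactly when $Z(x)$ lies in a fixed double sector $\Sigma=-\Sigma$ of opening angle $\pi p$. Thus $\Pr[x\in D]=p$. The law of the map $Z$ is invariant under rotations of the plane, so the direction of $Z(x)$ is independent of $\|Z(u)\|$. For every unit vector $u$ and every $\Lambda>0$ this gives

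$$\mathbb E\big[\|Z(u)\|\,\big|\,x\in D\big]=\sqrt{\pi/2},\qquad\Pr\big[\|Z(u)\|>\Lambda\,\big|\,x\in D\big]=e^{-\Lambda^2/2}.\tag{1}$$

**Lemma A.2.** *For data points $z\ne\pm x$ and $h\ge0$,*

$$\Pr\big[Z(z)\text{ is within distance }h\text{ of }\Sigma\ \big|\ x\in D\big]\le\frac{4p+2h}{\operatorname{dist}(x,z)}.$$

*Proof.* Let $a_1,a_2$ be the coordinates of $Z(z)$ along and across the axis of $\Sigma$. The event implies

$$|a_2|\le|a_1|\tan(\pi p/2)+h/\cos(\pi p/2)\le2p|a_1|+\sqrt2h .$$

Let $\theta$ be the angle between $x$ and $z$. Then $Z(z)=Z(x)\cos\theta+G\sin\theta$ for an independent standard planar Gaussian $G$. Given $Z(x)$ and $a_1$, the coordinate $a_2$ is Gaussian with standard deviation $\sin\theta$. So the event has conditional probability at most $\sqrt{2/\pi}\,(2p|a_1|+\sqrt2h)/\sin\theta$.

Averaging with (1) gives at most $(2p+2h/\sqrt\pi)/\sin\theta$. Finally, $\sin\theta=\frac12\|x-z\|\,\|x+z\|\ge\operatorname{dist}(x,z)/\sqrt2$. $\square$

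**Lemma A.3.** *If $\kappa^+<\infty$, then for all $x\in X$ and $r>0$,*

$$\sum_{z\in X\setminus B(x,r)}\frac1{\operatorname{dist}(x,z)}\le\frac dr+4d\kappa^+\ln n .$$

*Proof.* A Euclidean ball of radius $r'$ contains at most $\max\{d,2d\kappa^+r'\}$ data points. For $r'<1/\kappa^+$, the set $B(x,r')$ consists of the data points in the Euclidean ball around $x$. In general it is covered by the balls around $x$ and $-x$.

Hence $|B(x,r')|\le d$ for $r'\le1/(2\kappa^+)$, and $|B(x,r')|\le4d\kappa^+r'$ for larger $r'$. Order the data by distance from $x$. For $k>d$, the $k$-th point has distance at least $k/(4d\kappa^+)$, so these points contribute at most $4d\kappa^+\ln n$. The first $d$ points contribute at most $d/r$. $\square$

*Proof of Lemma 3.4.* Set

$$\Lambda=\sqrt{2\ln(4n)},\qquad r_1=\frac1{4\kappa^+},\qquad r_0=\frac1{2000\,\kappa^+\Lambda\ln n},\qquad p=\frac{r_0}{64}.$$

Call $x$ *light* if $|B(x,r_0)|\le d/4$, and *heavy* otherwise. In the first two steps, all probabilities are conditional on $x\in D$.

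*Light points.* By Lemma A.2 with $h=0$ and Lemma A.3,

$$\mathbb E|D\setminus B(x,r_0)|\le4p\cdot\frac{2d}{r_0}=\frac d8 .$$

So if $x$ is light, then $|D|\le d/2$ with probability at least $1/2$.

*Heavy points.* We claim that with probability at least $1/2$, every heavy point of $D$ lies in $B(x,r_1)$.

Choose a maximal set of heavy *centers* with pairwise distances greater than $2r_0$. Assign each heavy point to a center within distance $2r_0$. Let $Y$ be the set of centers assigned to heavy points outside $B(x,r_1)$.

The balls $B(z,r_0)$ with $z\in Y$ are disjoint, and each has more than $d/4$ points. Every $z'\in B(z,r_0)$ satisfies $r_1/2<\operatorname{dist}(x,z')\le2\operatorname{dist}(x,z)$. Lemma A.3 with $r=r_1/2$ therefore gives

$$\sum_{z\in Y}\frac1{\operatorname{dist}(x,z)}\le\frac8d\big(8d\kappa^++4d\kappa^+\ln n\big)\le96\,\kappa^+\ln n .$$

Put $h=2r_0\Lambda$. By Lemma A.2, the probability that $Z(z)$ is within $h$ of $\Sigma$ for some $z\in Y$ is at most $5r_0\Lambda\cdot96\,\kappa^+\ln n<1/4$.

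Next apply (1) to the direction of the difference between each heavy point and its suitably signed center. With probability at least $3/4$, every heavy point $z'$ with center $z$ has $Z(z')$ within $h$ of $Z(z)$ or $-Z(z)$. When both good events occur, no heavy point outside $B(x,r_1)$ has its image in $\Sigma$. This proves the claim.

*The vector $b$.* For $x=x_i$, the event $x\in D$ and the relevant event above occur together with probability at least $p/2\ge c/(\kappa^+\ln^{3/2}n)$. Suppose they do. Let $T=D\setminus\{x\}$ if $x$ is light, and $T=B(x,r_1)\setminus\{x\}$ if $x$ is heavy.

By the definition of $s$, there is $b_0\perp T$ with $|\langle b_0,x\rangle|=1$ and $\|b_0\|\le1/s$. With a suitable sign of $b_0$, we have

$$(J(v)-J(v'))b_0=e_i+e'.$$

If $x$ is light, then $e'=0$. If $x$ is heavy, then $e'$ is supported on light points and $\|e'\|\le\sqrt n/s$.

Let $\Theta$ have entry $\theta_0=s/(2n^{5/2})$ at light points and $1$ at heavy points. Take $b=b_0/\theta_0$ for light $x$ and $b=b_0$ for heavy $x$. Both required bounds follow. $\square$

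### A.3 FROM COUPLED TO INDEPENDENT GATES

*Proof of Lemma 3.5.* Let $\tau=1/(4n^{3/2}\Gamma)$, and let $\nu(M)$ count the singular values of $M$ that are at least $\tau$.

*Step 1: one copy.* We claim that every fixed $U\in\mathbb R^{n\times k}$ with orthonormal columns satisfies

$$\mathbb E\,\nu(U^\top J)\ge qk/2.\tag{2}$$

Choose a set $P$ of $k$ rows that maximizes $|\det U_P|$. By Cramer's rule, the entries of $UU_P^{-1}$ lie in $[-1,1]$. Hence $\|U_P^{-1}\|=\|UU_P^{-1}\|\le n$. Thus $\|U^\top z\|\ge\|z\|/n$ for all $z$ supported on $P$.

Let $I\subseteq P$ be the random set of indices for which a vector $b$ exists, so that $\mathbb E|I|\ge qk$. Collect these vectors as the columns of a matrix $Q$. Then $\|Q\|\le\sqrt n\,\Gamma$. Moreover, $(J-J')Q$ differs from the matrix with columns $e_i$, $i\in I$, by at most $1/(2n)$ in norm. For all $a$,

$$\|U^\top(J-J')Qa\|\ge\frac{\|a\|}{2n}\ge2\tau\|Qa\| .$$

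In particular $Q$ is injective, and $U^\top(J-J')$ has at least $|I|$ singular values of size at least $2\tau$. Weyl's inequality for the singular values of a sum gives $\nu(U^\top J)+\nu(U^\top J')\ge|I|$. The two terms have the same distribution, which proves (2).

*Step 2: one batch of $t$ copies.* Note that $\omega=2tn/\tau^2$. Put $\mu=tn/\omega^2$, so that $\tau^2/(2\mu)=\omega$. Fix $U$ as above and define

$$G_j=\mu I+\sum_{l\le j}U^\top J_lJ_l^\top U .$$

Let $k_j$ be the number of eigenvalues of $G_j$ that are at most $2\mu$. Let the columns of $E_j$ be corresponding orthonormal eigenvectors. Since $G_j^{-1}\succeq E_jE_j^\top/(2\mu)$,

$$\ln\frac{\det G_{j+1}}{\det G_j}=\ln\det\big(I+J_{j+1}^\top UG_j^{-1}U^\top J_{j+1}\big)\ge\nu\big((UE_j)^\top J_{j+1}\big)\ln(1+\omega).$$

The matrix $UE_j$ has orthonormal columns and is independent of $J_{j+1}$, so (2) applies to it. On the other hand,

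$$\ln\frac{\det G_t}{\det G_0}\le k\ln(1+tn/\mu)\le2k\ln(1+\omega).$$

Hence $\frac q2\sum_{j<t}\mathbb Ek_j\le2k$. The sequence $k_j$ is nonincreasing, so $\mathbb Ek_t\le4k/(qt)\le k/\beta$.

*Step 3: $R$ batches.* Let $M_l$ be the sum of $J_jJ_j^\top$ over the $l$-th batch, and let $M=\sum_lM_l$. Put $K_0=\mathbb R^n$. Restrict the quadratic form $M_l$ to $K_{l-1}$, and let $K_l\subseteq K_{l-1}$ be the span of its eigenvectors with eigenvalue at most $\mu$.

The batches are independent, so Step 2 gives $\mathbb E\dim K_R\le n\beta^{-R}$. Thus $K_R=\{0\}$ with the claimed probability.

On this event, write a unit vector as $z=z_1+\dots+z_R$ with $z_l\in K_{l-1}\cap K_l^\perp$. Set $a_l=\|z_1+\dots+z_l\|$. The vectors $z_l$ and $z_{l+1}+\dots+z_R$ are orthogonal with respect to the form $M_l$, and $\|M_l\|\le tn$. Therefore

$$\|M^{1/2}z\|\ge\|M_l^{1/2}z\|\ge\sqrt\mu\,\|z_l\|-\sqrt{tn}\,a_{l-1}.$$

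It follows that $a_l\le(1+\omega)a_{l-1}+\|M^{1/2}z\|/\sqrt\mu$. Since $a_0=0$ and $a_R=1$, we obtain

$$1\le\frac{(1+\omega)^R}{\omega\sqrt\mu}\,\|M^{1/2}z\| .$$

Finally, $\omega\sqrt\mu=\sqrt{tn}\ge1$. $\square$

*Proof of Theorem 3.2.* Apply Lemma 3.5 to $\Theta J(v)$, with $q$ and $\Gamma$ from Lemma 3.4. It uses $tR\le C\beta R\kappa^+\ln^{3/2}n$ gates and fails with probability at most $\delta$.

Any two data points satisfy $\|x_i\pm x_j\|\ge s$, so $\kappa^+\le n/s$. Together with $\beta\le n$, this gives $1+\omega\le(n/s)^{C}$. Removing $\Theta$ preserves the lower bound because $\Theta^{-2}\succeq I$. The remaining gates add positive semidefinite terms. Dividing by $m$ completes the proof. $\square$

## B THE RANK OF THE NTK BELOW THE THRESHOLD

*Proof of Theorem 4.1.* Let $t>0$ and let $X'$ attain $F(t)$. By maximality, each $x\in X\setminus X'$ belongs to a set $S_x\subseteq X'\cup\{x\}$ with $|S_x|>d$ and diameter less than $r_x=|S_x|/(dt)$. Thus $tr_x>1$, and the Euclidean ball of radius $r_x$ around $x$ contains at least $dtr_x/2$ points of $X'$.

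Select disjoint balls greedily in order of decreasing radius. Their threefold enlargements cover $X\setminus X'$, and the selected radii satisfy

$$\sum dtr_x\le2F(t).\tag{3}$$

For the upper bound, take $t=m$ and apply Lemma A.1 to each enlarged ball:

$$\mathbb E\operatorname{rank}H_V\le F(m)+\sum d\big(1+18mr_x\sqrt{\ln(2n)}\big)\le40\sqrt{\ln(2n)}\,F(m).$$

For the lower bound, let $a\ge1$. A set with $\kappa\le at$ has at most $6adtr_x$ points in each enlarged ball. So (3) gives $F(at)\le13aF(t)$.

Choose $a=C\ln^{5/2}n$ and $t=m/a$, so that $|X'|\ge F(m)/(13a)$. If $|X'|>d$, then $\kappa^+(X')=\kappa(X')\le t$. Theorem 3.2 with $\beta=2$ and $\delta=1/n$ shows that the rows of $J_V$ indexed by $X'$ are independent with probability at least $1-1/n$.

If $|X'|\le d$, then $X'$ is linearly independent. Its rows are independent as soon as each point activates some gate, which fails with probability at most $d2^{-m}\le1/n$. $\square$

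## C GRADIENT DESCENT RESULTS

*Proof of Lemma 5.1.* Let $r_t$ be the vector of residuals. One step changes $w_j$ by $-\frac1nJ(v_j)^\top r_t$, so $r_{t+1}=(I-H_V/n)r_t$. Since $\|H_V\|\le n$, item (1) follows.

For item (2), take $0\ne z\in\ker H_V$ and labels with $y_iz_i=|z_i|$. Every $W$ satisfies $\sum_i|z_i|\,y_if(V,W,x_i)=0$. So the numbers $y_if(V,W,x_i)$ cannot all be positive.

For item (3), the component of $r_t$ in $\ker H_V$ is annihilated by every $J(v_j)^\top$. The other component has norm at most $(1-\lambda'/n)^t\|y\|$. Summing the updates gives $\|w_j\|\le\sqrt n\|y\|/\lambda'$ at all times. Hence $\alpha v_j\pm w_j$ has the same activations on $X$ as $v_j$.

With these weights, the standard network outputs $f(V,W,x_i)$. One step of size $2m/n$ moves the two neurons by $\mp\frac1nJ(v_j)^\top r_t$. The claim follows by induction. $\square$

*Proof of Theorem 5.2.* The data is almost surely in general position. We first bound $s$. Write $\tilde x_i=\bar x_i+\sigma g_i$ and $u=\sigma/(4n^3)$. The probability that $\tilde x_i$ is within $u$ of a fixed subspace of codimension $k$ is at most $(u/\sigma)^k$.

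For the first type of set $T$, it suffices to consider $|T|=\lfloor d/2\rfloor$. A union bound over $i$ and $T$ gives failure probability at most $n(nu/\sigma)^{d/2}\le1/(4n)$.

For the second type and $k\ne i$, let $T_{ik}$ consist of the $d-1$ points of $X\setminus\{x_i\}$ closest to $x_k$. This set does not depend on $g_i$. So with failure probability at most $n^2u/\sigma=1/(4n)$, each $\tilde x_i$ is farther than $u$ from the span of each $T_{ik}$.

Now suppose that the ball of radius $1/(4\kappa^+)$ around $x_i$ contains some $x_k$ with $k\neq i$. It is then contained in the ball of radius $1/(2\kappa^+)$ around $x_k$. The latter holds at most $d$ data points, one of which is $x_i$. Hence $T\subseteq T_{ik}$.

By Markov's inequality, $\sum_i\|g_i\|^2\le2n^2d$ with probability at least $1-1/(2n)$. In that case $\|\tilde x_i\|\le3n^2$ for all $i$. Altogether, $s\ge\sigma/(12n^5)$ with probability at least $1-1/n$.

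Apply Theorem 3.2 with $\beta=n^\varepsilon$ and $\delta=1/n$, so that $R\le3/\varepsilon\le3\log_2n$. Since $\kappa^+\le n/s$, the width is polynomial in $n/\sigma$, and $\lambda_V\ge(\sigma/n)^{C/\varepsilon}$. With probability at least $1-1/n$, all $|\langle x_i,v_j\rangle|$ exceed $1/(mn^2)$. Lemma 5.1 completes the proof. $\square$

## D SEPARATED DATA IN ARBITRARY POSITION

*Proof of Theorem 6.1.* The rows of $J_V$ indexed by $S$ have rank at most $m\operatorname{rank}S$. This gives the lower bound.

*Rescaling.* We use the variational argument of (Barthe, 1998; Forster, 2002). By (Edmonds, 1965), a set whose subsets all satisfy $|S|\le\rho\operatorname{rank}S$ can be partitioned into $\rho$ linearly independent sets. Extend each part of $X$ to a basis. For invertible $T$, let

$$\Phi(T)=\sum_z\ln\|Tz\|-\rho\ln|\det T|,$$

where the sum runs over all $\rho d$ basis vectors. By Hadamard's inequality, $\Phi$ is bounded below. Choose $T$ with $\Phi(T)<\inf\Phi+\rho/12$, and write $\hat z=Tz/\|Tz\|$.

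Suppose that a unit vector $u$ had $\sum_z\langle u,\hat z\rangle^2\ge2\rho$. Shrinking the direction $u$ by $\sqrt{3/4}$ would change $\Phi$ by at most $-\rho/4+\frac\rho2\ln\frac43\le-\rho/12$, a contradiction. So the matrix $\hat X$ with rows $\hat x_i$ satisfies $\|\hat X\|^2\le2\rho$.

Let $\hat J(v)$ have rows $\mathbf 1[\langle x_i,v\rangle>0]\,\hat x_i^\top$. Replacing $J$ by $\hat J$ does not change the rank of $J_V$.

*The activation kernel.* This step follows (Bubeck et al., 2020). The probability that $x_i$ and $x_j$ are both active is

$$A_{ij}=\frac14+\frac1{2\pi}\sum_{k\ge0}c_k\langle x_i,x_j\rangle^{2k+1},$$

where the $c_k$ are the Taylor coefficients of $\arcsin$. They satisfy $c_k\ge1/(6k^{3/2})$ for $k\ge1$.

All entrywise powers of $XX^\top$ are positive semidefinite. For $k\ge k_0=\lceil\Delta^{-2}\ln(2n)\rceil$, the power $2k+1$ has unit diagonal and off-diagonal entries at most $1/(2n)$ in absolute value. It therefore dominates $I/2$. Hence

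$$\lambda_{\min}(A)\ge\frac1{12\pi\sqrt{k_0}}\ge\frac{\Delta}{54\sqrt{\ln(2n)}} .$$

*Concentration.* We have $\hat J\hat J^\top\preceq2\rho I$. By the Schur product theorem, $\mathbb E\hat J\hat J^\top=A\circ\hat X\hat X^\top\succeq\lambda_{\min}(A)I$.

The matrix Chernoff bound (Tropp, 2012) concerns a sum of independent positive semidefinite $n\times n$ matrices of norm at most $a$ whose expectation dominates $\mu I$. It states that the smallest eigenvalue exceeds $\mu/2$ except with probability $ne^{-\mu/(8a)}$. Taking $a=2\rho$ and $\mu=m\lambda_{\min}(A)$ proves the upper bound. $\square$

## E TWO DATA EXAMPLES

*Proof of Proposition 7.1.* For $d\le k<n$, let $r_k=\frac k{eAn}(\delta/n^2)^{1/d}$. A given point has $k$ others within distance $r_k$ with probability at most $\binom nk(Ar_k)^k\le\delta/n^2$. So with probability at least $1-\delta$, for every such $k$, every set of $k+1$ points has diameter greater than $r_k$. Then $\kappa\le\max_k(k+1)/(dr_k)$, which gives the claim. $\square$

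*Proof of Proposition 7.2.* All inner products are nonnegative, so $\kappa^+=\kappa$. A set of more than $d$ points meets two different pairs and has diameter at least $1$. Thus $\kappa\le n/d\le2$.

Let $m<n/2$. A gate cuts a given pair with probability $\vartheta/\pi$. So with probability at least $1-1/(4\pi)$, no gate cuts any pair. In that case, for each $a<d$, the $a$-th columns of all $J(v_j)$ are multiples of the $a$-th column of $X$. The last columns contribute rank at most $m$. Hence $\operatorname{rank}H_V\le d-1+m<n$. $\square$
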